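\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{enumerate}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,urlcolor=black]{hyperref}

\newcommand{\argmin}{\mathop{\rm argmin}\limits}
\newcommand{\dom}{\mathop{\rm dom}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2 \rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\title{Exact last-iterate rates of the auto-conditioned\\ proximal gradient method under weak smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

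\begin{document}
\maketitle

\begin{abstract}
The auto-conditioned proximal gradient method never rejects a step.
If the gradient is only $\nu$-H\"older continuous, it may therefore increase the objective infinitely often.
We determine how much progress these increases can undo.
On convex problems the best iterate converges at the rate $k^{-\nu}$, whereas the exact worst-case rate of the last iterate is $(\log k)^{-p}$.
Here $p=\frac{1+\nu}{1-\nu}\log(2\alpha)/\log\frac{1+\nu}{2\nu}$, and $\alpha>1/2$ is the stepsize parameter.
We also find the exact rates for every Kurdyka--\L ojasiewicz exponent above $\nu/(1+\nu)$.
On strongly convex problems, the last iterate attains the rate of the best iterate for all $\nu$ if and only if $\alpha\ge e^{1/e}/2$.
If the nonsmooth term is nonconvex, the last iterate has no rate at all, even when the objective is $x^2/2$.
\end{abstract}

\section{Introduction}\label{sec:intro}
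We study the minimization of $F=f+g$, where $f$ is differentiable and $g$ is accessed through its proximal mapping.

Linesearch-free methods for this problem compute the stepsize from curvature observed at earlier iterations.
This line of research goes back to Malitsky and Mishchenko \cite{MM}; see \cite{OLLTP,LiLan} for convex problems with H\"older continuous gradients and \cite{YMYZ} for nonconvex problems.
A particularly simple rule, due to Lan, Li, and Xu \cite{LLX}, uses the running maximum $\gamma_k$ of the observed curvatures.
Yagishita and Ito \cite{YI} took the stepsize $1/(\alpha\gamma_k)$ and obtained the auto-conditioned proximal gradient method (AC-PGM) for nonconvex composite problems.
Related rules have since been used in Frank--Wolfe and subgradient methods \cite{GSH,KKL}.

Two results of \cite{YI} motivate our work.
The first assumes that $\nabla f$ is Lipschitz continuous and that $F$ has Kurdyka--\L ojasiewicz (KL) exponent $\theta$.
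It shows that $F(x^k)$ converges superlinearly, linearly, or polynomially according as $\theta<1/2$, $\theta=1/2$, or $\theta>1/2$.
The reason is that only finitely many steps fail, after which the theory of descent methods applies.
The second result shows that the unchanged algorithm adapts to weak smoothness, which covers $\nu$-H\"older continuous gradients with $\nu<1$.
Now infinitely many steps may fail.
Their total effect is finite, but the resulting guarantee concerns only the smallest residual seen so far.
This leads to the following question.
\begin{quote}
\emph{Under weak smoothness, once the AC-PGM has reached high accuracy, how much of it can the method lose again?}
\end{quote}

We show that it can lose almost all of it.
For convex $g$, an optimality gap $r$ can grow back to the order of $(\log(1/r))^{-p}$, and no further.
This determines what becomes of the three KL regimes.
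With
\begin{equation}\label{eq:exponents}
 p=\frac{1+\nu}{1-\nu}\cdot\frac{\log(2\alpha)}{\log\frac{1+\nu}{2\nu}},
 \qquad
 \rho=\frac{\nu}{(1+\nu)\theta-\nu},
\end{equation}
the rates of the optimality gap are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{cccc}\hline
 & Lipschitz gradient \cite{YI} & \multicolumn{2}{c}{Weak smoothness (this paper)}\\
 KL exponent & last iterate & best iterate & last iterate\\ \hline
 $\frac{\nu}{1+\nu}<\theta<\frac12$ & superlinear & $k^{-\rho}$ & $k^{-\rho}$\\
 $\theta=\frac12$ & linear & $k^{-\rho}$ & $k^{-\min\{\rho,p\}}$\\
 $\frac12<\theta<1$ & $k^{-1/(2\theta-1)}$ & $k^{-\rho}$ & $(\log k)^{-p}$\\ \hline
\end{tabular}
\end{center}
Our upper bounds hold for convex composite problems, and for nonconvex smooth problems that satisfy a \L ojasiewicz inequality.
General convex problems with a solution obey the last row with $\rho=\nu$.
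Every entry in the last two columns is tight on convex problems, for all $\alpha>1/2$ and $\nu\in(0,1)$.
The middle row reveals a threshold $\alpha=e^{1/e}/2\approx0.722$ inside the admissible range of $\alpha$.
We also show that the convexity of $g$ cannot be dropped.

To our knowledge, no last-iterate rate was known for the AC-PGM under weak smoothness.
The closest result for an unaccelerated linesearch-free method is the best-iterate rate $\OO(k^{-\nu})$ of Oikonomidis et al.\ \cite{OLLTP}, obtained for a different stepsize rule on convex problems.
Slow last iterates have been studied for other algorithms.
For normalized gradient descent under H\"older smoothness, the loss is at most a logarithmic factor \cite{TG}.
For stochastic AdaGrad, noise can make the last iterate arbitrarily slow \cite{OW}.
Here a polynomial rate turns into a logarithmic one for a deterministic method on a fixed convex function of one variable.

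Section \ref{sec:upper} proves the upper bounds, Section \ref{sec:lower} constructs the matching examples, and Section \ref{sec:conclusion} discusses what remains open.

\subsection{Notation}
The space $\EE$ is Euclidean, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$.
We write $[k]=\{1,\ldots,k\}$ and $\log_+t=\max\{\log t,0\}$.
The letters $c$ and $C$ denote positive constants that may change from line to line.
In Section \ref{sec:upper} they depend only on $\alpha$, $L_0$, the initial gap, and the constants $\nu,L_\nu,\theta,\kappa$ introduced there.
We write $u\asymp v$ if $cv\le u\le Cv$.

\section{Auto-conditioned proximal gradient method under weak smoothness}\label{sec:upper}
Consider the problem
\[
 \underset{x\in\EE}{\mbox{minimize}}\quad F(x)=f(x)+g(x).
\]
Here $g:\EE\to(-\infty,\infty]$ is proper and lower semicontinuous, $f$ is of class $C^1$ on an open set containing $\dom g$, and $F^*=\inf F$ is finite.
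Algorithm \ref{alg} recalls the method of \cite{YI}.

\begin{algorithm}[H]
\caption{AC-PGM \cite{LLX,YI}}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $x^0\in\dom g$, $L_0>0$, and $\alpha>1/2$ (with $\alpha>1$ if $g$ is nonconvex).
\FOR{$k=1,2,\ldots$}
\STATE Compute
\begin{align*}
 \gamma_k&=\max\{L_0,\ldots,L_{k-1}\},\\
 x^k&\in\argmin_{y\in\EE}\Big\{\ip{\nabla f(x^{k-1})}{y}+\frac{\alpha\gamma_k}{2}\|y-x^{k-1}\|^2+g(y)\Big\},\\
 L_k&=\frac{2\big(f(x^k)-f(x^{k-1})-\ip{\nabla f(x^{k-1})}{x^k-x^{k-1}}\big)}{\|x^k-x^{k-1}\|^2}.
\end{align*}
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $x^k=x^{k-1}$, the method stops at a stationary point.
We only consider runs in which this never happens.
The next assumption is in force throughout this section.

\begin{assumption}\label{as:weak}
The function $g$ is convex, and for some $\nu\in(0,1)$ and $L_\nu>0$,
\[
 f(x)\le f(y)+\ip{\nabla f(y)}{x-y}+\frac{L_\nu}{1+\nu}\|x-y\|^{1+\nu}\qquad(x,y\in\dom g).
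\]
\end{assumption}

The inequality holds whenever $\nabla f$ is $\nu$-H\"older continuous. Put
\[
 r_k=F(x^k)-F^*,\qquad d_k=\|x^k-x^{k-1}\|,\qquad s_k=\gamma_kd_k,
\]
and
\begin{equation}\label{eq:constants}
 A=2\alpha,\qquad a=\frac{2\nu}{1+\nu},\qquad \mu=\frac{1+\nu}{1-\nu},
 \qquad\text{so that}\qquad \mu-1=a\mu,\qquad a^p=A^{-\mu}.
\end{equation}
Following \cite{YI}, let $\beta=\alpha+1/2$ and call the iterations in $\cS=\{k\ge1\mid L_k\le\beta\gamma_k\}$ successful.
If $k\notin\cS$, then $\gamma_{k+1}=L_k>\beta\gamma_k$.

Parts (i)--(iii) of the first lemma are adapted from \cite[Remark 2.1 and Lemma 2.2]{YI}.
Part (iv) is a composite form of the standard bound of the gradient by the optimality gap.

\begin{lemma}\label{lem:basic}
The iterates have the following properties.
\begin{enumerate}[(i)]
\item $r_k\le r_{k-1}-\frac12(A\gamma_k-L_k)d_k^2$. In particular, $r_{k-1}-r_k\ge\frac{A-1}{4}\gamma_kd_k^2$ for $k\in\cS$.
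\item If $\gamma_{k+1}>\gamma_k$, then $\gamma_{k+1}d_k^2\le C\gamma_{k+1}^{-\mu}$ and $s_k\le C\gamma_{k+1}^{-\nu/(1-\nu)}$.
\item $\sup_kr_k\le C$ and $\sum_k\gamma_{k+1}d_k^2\le C$.
\item If $L_k\ge\alpha\gamma_k$, then $s_k\le Cr_{k-1}^{a/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The optimality condition for $x^k$ and the convexity of $g$ give
\begin{equation}\label{eq:subgrad}
 g(z)\ge g(x^k)+\ip{\alpha\gamma_k(x^{k-1}-x^k)-\nabla f(x^{k-1})}{z-x^k}\qquad(z\in\EE).
\end{equation}
For $z=x^{k-1}$ this reads
\begin{equation}\label{eq:model}
 \ip{\nabla f(x^{k-1})}{x^k-x^{k-1}}+g(x^k)-g(x^{k-1})\le-\alpha\gamma_kd_k^2.
\end{equation}
Inserting the definition of $L_k$ proves (i).

(ii) Let $H=2L_\nu/(1+\nu)$. Assumption \ref{as:weak} gives $L_k\le Hd_k^{\nu-1}$.
If $\gamma_{k+1}>\gamma_k$, then $\gamma_{k+1}=L_k$, so $d_k\le(H/\gamma_{k+1})^{1/(1-\nu)}$. Both bounds follow.

(iii) The numbers $\gamma_{k+1}$ with $k\notin\cS$ grow geometrically, so $\sum_{k\notin\cS}\gamma_{k+1}d_k^2\le C$ by (ii).
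Summing (i) now bounds $r_k$ and $\sum_{k\in\cS}\gamma_kd_k^2$. Finally, $\gamma_{k+1}\le\beta\gamma_k$ for $k\in\cS$.

(iv) We have $\alpha s_k\le L_kd_k\le Hd_k^\nu$, so $\tau=(\alpha s_k/H)^{1/\nu}$ is at most $d_k$.
Let $x$ be the point of the segment $[x^{k-1},x^k]$ at distance $\tau$ from $x^{k-1}$.
By Assumption \ref{as:weak} and \eqref{eq:model},
\[
 F^*\le F(x)\le F(x^{k-1})-\alpha s_k\tau+\tfrac H2\tau^{1+\nu}=F(x^{k-1})-\tfrac12\alpha s_k\tau .
\]
Hence $s_k^{1+1/\nu}\le Cr_{k-1}$.
\end{proof}

The next lemma answers the question of the introduction; its sharpness is shown in Section \ref{subsec:p}.
The idea is that a step which increases the objective multiplies $\gamma_k$ by more than $A$, while it raises a small gap $r$ only to about $r^a$.
The exponent $p$ balances these two effects.
Convexity of $f$ is not needed.

\begin{lemma}\label{lem:relapse}
Let $m\ge0$, and let $V,\Gamma>0$ satisfy $r_m\le V$ and $\Gamma\le\gamma_{m+1}$. Then
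\[
 \sup_{k\ge m}r_k\le V+C\,\Gamma^{-\mu}\Big(1+\log_+\frac1{\Gamma^\mu V}\Big)^{-p}.
\]
\end{lemma}

\begin{proof}
Let $k_1<k_2<\cdots$ be the (finitely or infinitely many) indices $k>m$ with $L_k>A\gamma_k$. Define
\[
 G_0=\Gamma,\quad V_0=V,\qquad G_j=\gamma_{k_j+1},\quad V_j=V_{j-1}+\tfrac12G_jd_{k_j}^2,\quad \lambda_j=G_j/G_{j-1}.
\]
By Lemma \ref{lem:basic}(i), the gap increases only at the indices $k_j$.
Thus $r_{k_j-1}\le V_{j-1}$ and $\sup_{k\ge m}r_k\le\sup_jV_j$.
Moreover, $\gamma_{k_j}\ge G_{j-1}$ and $\lambda_j>A$. Parts (ii) and (iv) of the same lemma yield
\begin{equation}\label{eq:increment}
 V_j-V_{j-1}\le C\min\big\{G_j^{-\mu},\ \lambda_jG_{j-1}^{-1}V_{j-1}^a\big\}.
\end{equation}

Put $u_j=G_j^\mu V_j$ and $\ell_j=\log_+(1/u_j)$.
Since $\mu-1=a\mu$, the second bound in \eqref{eq:increment} gives
\[
 u_j\le\lambda_j^\mu u_{j-1}+C\lambda_j^{\mu+1}u_{j-1}^a .
\]
As $\lambda_j>A>1$, there is a constant $K_1>0$ such that $u_j\le\lambda_j^{K_1}u_{j-1}^a$ whenever $u_{j-1}\le1$.
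Therefore
\[
 a\ell_{j-1}\le\ell_j+K_1\log\lambda_j ,
\]
and this is trivially true if $u_{j-1}>1$.
Let $K=K_1p/(a\mu)$.
We have $\lambda_j^{\mu/p}\ge1/a$ by \eqref{eq:constants}, and also $\lambda_j^{\mu/p}\ge1+\frac\mu p\log\lambda_j$. Consequently,
\[
 K+\ell_{j-1}\le K\Big(1+\frac\mu p\log\lambda_j\Big)+\frac{\ell_j}{a}\le\lambda_j^{\mu/p}(K+\ell_j).
\]
This means that the potential
\[
 W_j=G_j^{-\mu}(K+\ell_j)^{-p}
\]
is nonincreasing.

If $u_j\le1$, then $V_j=W_j(K+\ell_j)^pe^{-\ell_j}\le CW_0$.
If there is a first index $J$ with $u_J>1$, then $G_J^{-\mu}=K^pW_J\le CW_0$.
By the first bound in \eqref{eq:increment}, the increments $V_j-V_{j-1}$ with $j\ge\max\{J,1\}$ sum to at most $CG_J^{-\mu}$.
In all cases $\sup_jV_j\le V+CW_0$, which proves the lemma.
\end{proof}

\subsection{Number of inaccurate iterates under KL assumption}
For the rest of Section \ref{sec:upper}, we fix $\theta\in(\frac\nu{1+\nu},1]$ and add the following assumption.

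\begin{assumption}\label{as:KL}
One of the following conditions holds.
\begin{enumerate}[(a)]
\item The function $f$ is convex on $\dom g$, and the solution set $X^*$ is nonempty.
If $\theta<1$, then on each sublevel set of $F$ there is $\kappa>0$ such that $\dist(x,X^*)\le\kappa(F(x)-F^*)^{1-\theta}$.
\item We have $g=0$, and on each sublevel set of $f$ there is $\kappa>0$ such that $(f(x)-F^*)^\theta\le\kappa\|\nabla f(x)\|$.
\end{enumerate}
\end{assumption}

For convex functions, the error bound in (a) is equivalent to the KL inequality with exponent $\theta$ \cite{BNPS}.
Convex problems with strongly convex $F$ satisfy it with $\theta=1/2$.

By Lemma \ref{lem:basic}(iii), a single $\kappa$ works for all iterates.
The same is true in case (a) with $\theta=1$, where the error bound reads $\dist(x^k,X^*)\le\kappa$.
To see this, add the gradient inequality for $f$ at $x^{k-1}$ to \eqref{eq:subgrad} with $z=x^*\in X^*$. This gives
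\begin{equation}\label{eq:convex}
 r_k\le\frac{L_k}2d_k^2+\alpha\gamma_k\ip{x^{k-1}-x^k}{x^k-x^*}
 =\frac{L_k-A\gamma_k}2d_k^2+\alpha\gamma_k\ip{x^{k-1}-x^k}{x^{k-1}-x^*}.
\end{equation}
Since $r_k\ge0$, it follows that $\|x^k-x^*\|^2\le\|x^{k-1}-x^*\|^2+\gamma_{k+1}d_k^2/(\alpha L_0)$.
So we may take $\kappa=\dist(x^0,X^*)+C$ by Lemma \ref{lem:basic}(iii).

Recall $\rho$ from \eqref{eq:exponents} and set
\begin{equation}\label{eq:zeta}
 \zeta=\frac{\nu}{(1-\nu)\theta},\qquad\text{so that}\qquad\zeta<\mu,\qquad 1-2\theta-\frac1\zeta=-\frac1\rho .
\end{equation}

\begin{lemma}\label{lem:KL}
For all $k\ge0$,
\begin{equation}\label{eq:gap-gamma}
 r_k\le C\gamma_{k+1}^{-\zeta}.
\end{equation}
For all $k\in\cS$,
\begin{align}
 r_k^2&\le C\gamma_k(r_{k-1}-r_k)\,r_{k-1}^{2-2\theta},\label{eq:super}\\
 r_{k-1}-r_k&\ge c\min\{r_k,\ r_k^{2\theta}/\gamma_k\}.\label{eq:decrease}
\end{align}
\end{lemma}

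\begin{proof}
In case (a), the first expression in \eqref{eq:convex} gives $r_k\le\frac12\gamma_{k+1}d_k^2+\alpha\kappa s_kr_k^{1-\theta}$.
In case (b), we have $r_{k-1}^\theta\le\alpha\kappa s_k$ and $r_k\le r_{k-1}+\frac12\gamma_{k+1}d_k^2$.
In both cases,
\[
 r_k\le\gamma_{k+1}d_k^2+(2\alpha\kappa s_k)^{1/\theta}.
\]
If $\gamma_{k+1}>\gamma_k$, this and Lemma \ref{lem:basic}(ii) prove \eqref{eq:gap-gamma}, because $\zeta<\mu$ and $\gamma_{k+1}\ge L_0$.
If $\gamma_{k+1}=\gamma_k$, then $r_k\le r_{k-1}$, so \eqref{eq:gap-gamma} passes from $k-1$ to $k$ with the same constant.
For $k=0$ it holds by the choice of $C$.

Now let $k\in\cS$. Then $r_k\le\alpha\kappa s_kr_{k-1}^{1-\theta}$.
This follows from the second expression in \eqref{eq:convex} in case (a), and from $r_k\le r_{k-1}$ in case (b).
Lemma \ref{lem:basic}(i) gives $s_k^2\le C\gamma_k(r_{k-1}-r_k)$, and \eqref{eq:super} follows.
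Finally, \eqref{eq:decrease} is clear if $r_{k-1}\ge2r_k$, and otherwise it follows from \eqref{eq:super}.
\end{proof}

We group the iterations by the size of $\gamma_k$. For $i\ge0$, let
\[
 \Gamma_i=\beta^iL_0,\qquad\cB_i=\{k\ge1\mid\Gamma_i\le\gamma_k<\beta\Gamma_i\},\qquad\cS_i=\cB_i\cap\cS .
\]
Each block $\cB_i$ is an interval of integers, and only its last element can be unsuccessful.
Hence the gap decreases along $\cS_i$.
By \eqref{eq:decrease}, a step in $\cS_i$ that ends with a gap in $(u,2u]$ decreases the gap by at least $c\min\{u,u^{2\theta}/\Gamma_i\}$. Therefore
\begin{equation}\label{eq:layer}
 \big|\{k\in\cB_i\mid u<r_k\le2u\}\big|\le C(1+\Gamma_iu^{1-2\theta})\qquad(u>0).
\end{equation}

\begin{theorem}\label{thm:count}
Under Assumptions \ref{as:weak} and \ref{as:KL}, for every $\varepsilon>0$,
\[
 \big|\{k\ge1\mid F(x^k)-F^*>\varepsilon\}\big|\le C\varepsilon^{-1/\rho}.
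\]
In particular, $\min_{l\in[k]}F(x^l)-F^*\le Ck^{-\rho}$.
\end{theorem}

\begin{proof}
By \eqref{eq:gap-gamma}, the set in \eqref{eq:layer} is empty unless $\Gamma_i\le Cu^{-1/\zeta}$, which also forces $u\le C$.
We sum \eqref{eq:layer} over these $i$ and use \eqref{eq:zeta}:
\[
 \big|\{k\ge1\mid u<r_k\le2u\}\big|\le C\big(1+\log_+(1/u)+u^{-1/\rho}\big)\le Cu^{-1/\rho}.
\]
It remains to sum over $u=2^j\varepsilon$, $j\ge0$.
\end{proof}

For $\theta=1$, this is the order $k^{-\nu}$ found in \cite{OLLTP} for a different method.
Accelerated and restarted methods achieve better orders on convex problems \cite{Nes,RdA,LiLan}; our concern is the exact behavior of Algorithm \ref{alg}.

\subsection{Convergence rate of the last iterate}
Theorem \ref{thm:count} bounds the number of inaccurate iterates.
The next theorem bounds how late they can occur.

\begin{theorem}\label{thm:last}
Under Assumptions \ref{as:weak} and \ref{as:KL}, the following bounds hold for all $k\ge2$.
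\begin{enumerate}[(i)]
\item If $\theta\in(\frac\nu{1+\nu},\frac12)$, then $F(x^k)-F^*\le Ck^{-\rho}$.
\item If $\theta=\frac12$, then $F(x^k)-F^*\le Ck^{-\min\{\rho,p\}}$.
\item If $\theta\in(\frac12,1]$, then $F(x^k)-F^*\le C(\log k)^{-p}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $k$ with $\varepsilon=r_k>0$, and recall that $\varepsilon\le C$. Put $\ell=1+\log_+(1/\varepsilon)$.
By \eqref{eq:gap-gamma}, every block that meets $[k]$ satisfies
\begin{equation}\label{eq:blocks}
 \Gamma_i\le C\varepsilon^{-1/\zeta}.
\end{equation}
So there are at most $C\ell$ such blocks, and at most $C\ell$ unsuccessful iterations in $[k]$.

Let $l\le k$ and apply Lemma \ref{lem:relapse} with $m=l$ and $\Gamma=L_0$.
If $r_l$ were zero, letting $V\downarrow0$ would give $\varepsilon=0$.
So we may take $V=r_l\le C$, which gives $\varepsilon\le C(1+\log_+(1/r_l))^{-p}$. Hence
\begin{equation}\label{eq:floor}
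 r_l\ge\exp(-C\varepsilon^{-1/p})\qquad(l\le k).
\end{equation}

(i) Fix a block $\cB_i$. By \eqref{eq:super}, there is a constant $C_1$ such that $y_l=C_1\Gamma_ir_l^{1-2\theta}$ satisfies $r_l\le r_{l-1}y_{l-1}^{1/2}$ for $l\in\cS_i$. Thus
\[
 y_l\le y_{l-1}^{3/2-\theta}\qquad(l\in\cS_i).
\]
Since $3/2-\theta>1$, the bound \eqref{eq:floor} allows at most $C\ell$ indices $l\in\cS_i\cap[k]$ with $y_l\le1/2$.

Next consider the indices $l\in\cS_i$ with $y_l>1/2$ and $r_l\le\varepsilon$.
Their gaps lie in intervals $(u,2u]$ with $u=2^{-j}\varepsilon$, $j\ge1$, and $\Gamma_iu^{1-2\theta}\ge c$.
Summing \eqref{eq:layer} over these $u$ shows that there are at most $C\Gamma_i\varepsilon^{1-2\theta}$ of them.

We sum these counts over the blocks in \eqref{eq:blocks}, and add the unsuccessful iterations and the indices counted in Theorem \ref{thm:count}. The result is
\[
 k\le C\ell^2+C\varepsilon^{1-2\theta-1/\zeta}+C\varepsilon^{-1/\rho}\le C\varepsilon^{-1/\rho}.
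\]

(ii) Here $\zeta=\rho=\mu-1$. Write $\bar p=\min\{\rho,p\}$.
Suppose that $T_i=|\cS_i\cap[k]|\ge1$, and let $m$ be the last element of this set.
By \eqref{eq:gap-gamma}, the gap just before the first step of $\cS_i$ is at most $C\Gamma_i^{-\rho}$.
By \eqref{eq:decrease}, $r_{l-1}\ge(1+c/\Gamma_i)r_l$ for $l\in\cS_i$.
Hence there are constants $C_2,c_2$ such that
\[
 r_m\le V:=C_2\Gamma_i^{-\rho}e^{-\tau},\qquad\tau=c_2T_i/\Gamma_i .
\]
Since $\tau=\log(C_2\Gamma_i)+\log(1/(\Gamma_i^\mu V))$, we have
\[
 1+\tau\le\big(1+\log_+(C_2\Gamma_i)\big)\Big(1+\log_+\frac1{\Gamma_i^\mu V}\Big).
\]
Lemma \ref{lem:relapse} with $\Gamma=\Gamma_i$ now gives
\begin{align*}
 \varepsilon&\le C\Gamma_i^{-\rho}e^{-\tau}+C\Gamma_i^{-\rho-1}\big(1+\log_+(C_2\Gamma_i)\big)^p(1+\tau)^{-p}\\
 &\le C\Gamma_i^{-\rho}\tau^{-2\rho}+C\Gamma_i^{-\bar p-1/2}\tau^{-\bar p}\qquad(\because\ \Gamma_i\ge L_0)\\
 &\le C\Gamma_i^{\rho}T_i^{-2\rho}+C\Gamma_i^{-1/2}T_i^{-\bar p}.
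\end{align*}
One of the last two terms is at least $\varepsilon/2$, so
\[
 T_i\le C\Gamma_i^{1/2}\varepsilon^{-1/(2\rho)}+C\Gamma_i^{-1/(2\bar p)}\varepsilon^{-1/\bar p}.
\]
Summing over the blocks in \eqref{eq:blocks} yields $k\le C\ell+C\varepsilon^{-1/\rho}+C\varepsilon^{-1/\bar p}\le C\varepsilon^{-1/\bar p}$.

(iii) Theorem \ref{thm:count} and \eqref{eq:floor} give $\exp(-C\varepsilon^{-1/p})\le Ck^{-\rho}$. Hence $\log k\le C\varepsilon^{-1/p}$.
\end{proof}

\begin{remark}
The proofs use $F\ge F^*$ only on the segments $[x^{k-1},x^k]$, and Assumption \ref{as:KL}(b) only at the iterates.
Suppose that $g=0$ and that $x^k$ converges to a local minimizer $x^*$ at which $f$ has KL exponent $\theta$.
Then both theorems apply to a tail of the run, with $f(x^*)$ in place of $F^*$.
\end{remark}

\section{Tightness of the rates}\label{sec:lower}
In the first two subsections we prescribe the iterates and then interpolate a function, a technique familiar from \cite{CGT}.
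One-dimensional examples in which a single long step spoils the last iterate appear in \cite{KS}.
Here the stepsizes never increase, and the loss is produced by a long chain of overshoots.
Multiplying $f$, $g$, and $L_0$ by the same positive number does not change the iterates, so we may choose $L_0$ freely in these two constructions.

\subsection{The exponent \texorpdfstring{$p$}{p}}\label{subsec:p}
We need an interpolation lemma. A knot is a triple $(t,h,\sigma)$ of positive numbers, which stand for a position, a value, and a slope.

\begin{lemma}\label{lem:interp}
Let $c_1>0$, and let the knots $(t_j,h_j,\sigma_j)$, $j\ge0$, satisfy
\begin{gather}
 c_1\sigma_j^{1+1/\nu}\le h_j\le\sigma_jt_j/8,\label{eq:knot1}\\
 t_{j+1}\le t_j/2,\qquad\sigma_{j+1}\le h_j/(4t_j).\label{eq:knot2}
\end{gather}
Then there is a convex function $\psi\in C^1[0,\infty)$ with $\nu$-H\"older continuous derivative such that $\psi(0)=\psi'(0)=0$, $\psi(t_j)=h_j$, and $\psi'(t_j)=\sigma_j$.
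It is affine on each interval $[t_{j+1},t_j/2]$.
\end{lemma}

\begin{proof}
The hypotheses give $\sigma_{j+1}\le\sigma_j/2$ and $h_{j+1}+\sigma_{j+1}(t_j-t_{j+1})\le\sigma_{j+1}t_j\le h_j/4$. Hence
\[
 \delta_j=\frac{2\big(h_j-h_{j+1}-\sigma_{j+1}(t_j-t_{j+1})\big)}{\sigma_j-\sigma_{j+1}}
 \qquad\text{satisfies}\qquad
 c_1\sigma_j^{1/\nu}\le\frac{h_j}{\sigma_j}\le\delta_j\le\frac{4h_j}{\sigma_j}\le\frac{t_j}2 .
\]
Let $\psi'$ equal $\sigma_{j+1}$ on $[t_{j+1},t_j-\delta_j]$ and rise linearly to $\sigma_j$ on $[t_j-\delta_j,t_j]$.
Let $\psi'=\sigma_0$ on $[t_0,\infty)$ and $\psi(0)=\psi'(0)=0$.
The integral of $\psi'$ over $[t_{j+1},t_j]$ is $h_j-h_{j+1}$, and $h_j\to0$. Therefore $\psi(t_j)=h_j$. Finally,
\[
 |\psi'(x)-\psi'(y)|\le\sum_j\min\big\{\sigma_j,\ c_1^{-1}\sigma_j^{1-1/\nu}|x-y|\big\}\le C|x-y|^\nu .
\]
For the last step, split the sum at $\sigma_j=|x-y|^\nu$ and bound each part by a geometric series.
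\end{proof}

\begin{theorem}\label{thm:p}
Let $\alpha>1/2$, $L_0>0$, $\nu\in(0,1)$, and $\theta\in[\frac12,1)$, and let $\eta_k\to0$ be positive.
There are a convex function $f:\RR\to\RR$ with $\nu$-H\"older continuous derivative and a point $x^0$ with the following properties.
Assumption \ref{as:KL}(a) holds with $g=0$, all iterates lie in $[-1,1]$, and for infinitely many $k$,
\[
 f(x^k)-\min f\ge\begin{cases}\eta_k\,k^{-p}&\text{if }\theta=\frac12,\\ \eta_k\,(\log k)^{-p}&\text{if }\theta>\frac12.\end{cases}
\]
If $\theta=\frac12$, then $f$ is strongly convex on $[-1,1]$.
\end{theorem}

\begin{proof}
Take $L_0=1$ and $q=1/(1-\theta)\ge2$.
Let $\varphi$ be the even function with $\varphi(0)=0$ and
\[
 \varphi'(x)=\frac{\min\{x,1\}^{q-1}}{4(q-1)}\qquad(x\ge0).
\]
Its derivative is bounded and $\frac14$-Lipschitz, and $\varphi(x)\le x^2/8$.
We shall construct $f=\varphi+\psi$, where $\psi$ is convex and $\psi(0)=\psi'(0)=0$.
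The growth condition and the strong convexity are then inherited from $\varphi$.
Note that for $g=0$,
\begin{equation}\label{eq:Lk}
 L_k=A\gamma_k+2\big(f(x^k)-f(x^{k-1})\big)/d_k^2 .
\end{equation}

The run consists of cycles.
In each cycle, the iterates approach $0$ for a long time and then overshoot it $n$ times in a row.
A cycle is described by its initial estimate $\Gamma\ge1$ and the even integer $n\ge2$.

\medskip\noindent
\emph{Step 1: the overshoots.}
Let $B=2A/(A-1)$. Fix $K>0$ so large that
\begin{equation}\label{eq:K}
 \exp\big(-K(a^{-1}-1)a^{-i}\big)\le\frac{A^{-i}}{256AB}\qquad(i\ge0).
\end{equation}
Put $\Lambda=A^n\Gamma$ and, for $0\le i\le n$,
\[
 t_i=\Lambda^{-\frac1{1-\nu}}\exp(-Ka^{-i}),\qquad h_i=\frac{A^{-2i}\Lambda t_i^2}{64},\qquad v_i=\varphi(t_i)+h_i .
\]
The left side of \eqref{eq:K} equals $t_{i+1}/t_i$.
The method will visit the points $(-1)^it_i$ in the order $i=n,n-1,\ldots,0$, with objective values $v_i$ and estimates
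\begin{equation}\label{eq:G}
 G_n=\Gamma,\qquad G_i=AG_{i+1}+\frac{2(v_i-v_{i+1})}{(t_i+t_{i+1})^2}\qquad(0\le i<n).
\end{equation}
We have $0\le G_i-AG_{i+1}\le2v_i/t_i^2\le1+A^{-2i}\Lambda$.
Multiplying by $A^i$, summing, and using $A^n\le\Lambda$, we obtain
\[
 1\le A^{-i}\Lambda\le G_i\le BA^{-i}\Lambda .
\]
Define the slopes
\begin{equation}\label{eq:sigma}
 \sigma_i=\alpha G_i(t_i+t_{i-1})-\varphi'(t_i)\quad(1\le i\le n),\qquad
 \sigma_0=\alpha G_0(t_0-w')-\varphi'(t_0).
\end{equation}
Here $w'\in(0,t_0/4]$ is the first point of the next cycle, which is chosen in Step 3.
Set $t_{-1}=t_0$. Since $\varphi'(t_i)\le\alpha G_it_i/2$, every such choice of $w'$ gives
\begin{equation}\label{eq:sigma-bounds}
 \tfrac18A^{-i}\Lambda t_{i-1}\le\sigma_i\le AB\cdot A^{-i}\Lambda t_{i-1}\qquad(0\le i\le n).
\end{equation}

We now check the conditions of Lemma \ref{lem:interp}.
The lower bound in \eqref{eq:sigma-bounds} gives $h_i\le\sigma_it_i/8$.
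By the definition of $t_i$, we have $\Lambda t_{i-1}\le(\Lambda t_i^2)^{a/2}$, with equality for $i\ge1$.
Hence $\sigma_i\le AB(64h_i)^{a/2}$, and \eqref{eq:knot1} holds with $c_1=(AB)^{-2/a}/64$.
By \eqref{eq:K} and \eqref{eq:sigma-bounds},
\begin{equation}\label{eq:dominate}
 t_{i+2}\le t_i/2,\qquad\sigma_{i+2}\le AB\cdot A^{-i}\Lambda t_{i+1}\le h_i/(4t_i)\qquad(0\le i\le n-2).
\end{equation}
So \eqref{eq:knot2} holds for consecutive knots whose indices have the same parity.

\medskip\noindent
\emph{Step 2: the slow approach.}
Let $w_0=t_n$, and define $w_{j+1}>w_j$ by
\begin{equation}\label{eq:w}
 w_{j+1}-\frac{\sigma_n+\varphi'(w_{j+1})}{\alpha\Gamma}=w_j .
\end{equation}
As a function of $w_{j+1}$, the left side has slope at least $1/2$.
Thus each $w_j$ is well defined and depends continuously on $\Gamma$.
Since $\sigma_n\le2\alpha\Gamma t_{n-1}$,
\begin{equation}\label{eq:w-step}
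 w_{j+1}-w_j\le2t_{n-1}+\tfrac12\min\{w_{j+1},w_{j+1}^{q-1}\},
 \qquad\text{and hence}\qquad w_{j+1}\le2w_j+4t_{n-1}.
\end{equation}
Let
\[
 N=\lfloor\epsilon_0a^{-n}\rfloor\ \text{ if }q=2,\qquad N=\lfloor\exp(\epsilon_0a^{-n})\rfloor\ \text{ if }q>2 .
\]
We claim that there are $\epsilon_0>0$ and an even $n_0$, independent of $\Gamma$, such that $w_N\le t_{n-2}/2$ whenever $n\ge n_0$.
We use the relations
\[
 t_{n-2}/t_{n-1}=\exp\big(Ka(1-a)a^{-n}\big),\qquad t_{n-1}\le\exp(-Ka\cdot a^{-n}).
\]
If $q=2$, then \eqref{eq:w-step} gives $w_N\le5\cdot2^Nt_{n-1}$, and the claim follows.
If $q>2$, choose $\epsilon_0$ and $n_0$ so that
\[
 (6Nt_{n-1})^{q-1}\le t_{n-1}\qquad\text{and}\qquad(3N+1)t_{n-1}\le t_{n-2}/2 .
\]
Suppose that $w_j\le(3j+1)t_{n-1}$ and $j<N$.
The second inequality in \eqref{eq:w-step} gives $w_{j+1}\le6Nt_{n-1}$, and then the first gives $w_{j+1}\le w_j+3t_{n-1}$.
The claim follows by induction.

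The first point of the cycle is $w=w_N$.
Its objective value will be $\bar v=\varphi(w)+h_n+\sigma_n(w-t_n)$.
By \eqref{eq:dominate}, we have $\bar v\le v_{n-2}\le v_0$.

\medskip\noindent
\emph{Step 3: linking the cycles.}
The first cycle has $\Gamma=1$ and $n=n_0$.
Given a cycle, we mark the data of the next one by primes.
As $n'\to\infty$, the numbers $t_0'$ and $v_0'$ tend to zero uniformly in $\Gamma'\ge1$.
So does the bound $AB(\Lambda')^{-\nu/(1-\nu)}$ on all the slopes $\sigma_i'$.
We can therefore fix an even $n'\ge n_0$ such that, for all $\Gamma'\in[G_0,AG_0]$,
\begin{gather}
 t_0'\le\frac{t_n}2,\qquad v_0'\le v_0,\qquad
 \max_i\sigma_i'\le\min\Big\{\frac{h_n}{4t_n},\frac{h_{n-1}}{4t_{n-1}}\Big\},\label{eq:link}\\
 \sup_{k\ge n'}\eta_k\le\frac{e^{-2K}\epsilon_0^p}{64}\,(\Gamma')^{-\mu}.\label{eq:eta}
\end{gather}
In particular, $w'\le t_0/4$ and $\bar v'\le v_0$. The map
\begin{equation}\label{eq:fixed}
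 \Gamma'\longmapsto\max\Big\{G_0,\ AG_0-\frac{2(v_0-\bar v')}{(t_0-w')^2}\Big\}
\end{equation}
is continuous and sends $[G_0,AG_0]$ into itself.
Let $\Gamma'$ be a fixed point.
This determines $w'$, and hence $\sigma_0$.

\medskip\noindent
\emph{Step 4: the function and the run.}
List the knots with even indices, cycle after cycle.
By Step 1 and \eqref{eq:link}, Lemma \ref{lem:interp} applies to this list and yields a function $\psi_+$.
The knots with odd indices yield $\psi_-$ in the same way.
Put $\psi(x)=\psi_+(x)$ for $x\ge0$ and $\psi(x)=\psi_-(-x)$ for $x<0$.
Then $f=\varphi+\psi$ is convex, $f'$ is $\nu$-H\"older continuous, and $\min f=f(0)=0$.

Let $x^0$ be the first point of the first cycle.
Suppose that the method is at the first point $w_N$ of some cycle, with estimate $\Gamma$.
On $[t_n,t_{n-2}/2]$, the function $\psi$ is affine with slope $\sigma_n$.
By \eqref{eq:w}, the method visits $w_{N-1},\ldots,w_0=t_n$, and the estimate stays $\Gamma$ because $L_k\le1/4$ in these steps.
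By \eqref{eq:Lk}, \eqref{eq:G}, and \eqref{eq:sigma}, it then visits $(-1)^it_i$ with estimate $G_i$ for $i=n-1,\ldots,0$.
From $t_0$ it moves to $w'$, and the new estimate is $\Gamma'$ by \eqref{eq:Lk} and \eqref{eq:fixed}.
Thus the method runs through all the cycles.

Consider any cycle after the first, and let $k$ be the time at which $x^k=t_0$.
Then $k\ge N+n$ and, by \eqref{eq:constants},
\[
 f(x^k)\ge h_0=\frac{e^{-2K}}{64}\Lambda^{-\mu}=\frac{e^{-2K}}{64}\,\Gamma^{-\mu}a^{np}.
\]
The definition of $N$ gives $a^n\ge\epsilon_0/k$ if $q=2$, and $a^n\ge\epsilon_0/\log k$ if $q>2$.
The theorem now follows from \eqref{eq:eta}.
\end{proof}

\begin{remark}
The first cycle may have any even length $n\ge n_0$, and the H\"older constant of $f'$ is bounded independently of this choice.
In that cycle, the gap rises from $r=v_n$, where $\log(1/r)\asymp a^{-n}$, to $v_0\ge c(\log(1/r))^{-p}$.
Hence the dependence of Lemma \ref{lem:relapse} on $V$ is sharp up to a constant factor.
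\end{remark}

\subsection{The exponent \texorpdfstring{$\rho$}{rho}}
In the next example, one oscillating coordinate keeps raising $\gamma_k$, and this slows down a second coordinate.

\begin{theorem}\label{thm:rho}
Let $\alpha>1/2$, $L_0>0$, $\nu\in(0,1)$, and $\theta\in(\frac\nu{1+\nu},1)$.
There are a problem on $\RR^2$ satisfying Assumptions \ref{as:weak} and \ref{as:KL}(a) and a point $x^0$ such that $F(x^k)-F^*\ge ck^{-\rho}$ for all $k\ge1$.
If $\theta=\frac12$, then $F$ is strongly convex on bounded convex sets.
\end{theorem}

\begin{proof}
We take $f(u,y)=|u|^{1+\nu}/(1+\nu)$ and $g(u,y)=\psi(y)$, with $\psi$ defined below.
Let $\omega=\theta\rho/\nu$, so that $\omega-1=(1-\theta)\rho>0$. For large $k$, define
\begin{gather*}
 u_k=(-1)^kk^{-\omega},\qquad D_k=|u_k-u_{k-1}|,\qquad\gamma_k=\frac{|u_{k-1}|^\nu}{\alpha D_k},\\
 P_k=\frac{|u_k|^{1+\nu}-|u_{k-1}|^{1+\nu}}{1+\nu}+\alpha\gamma_kD_k^2 .
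\end{gather*}
Then $2P_k/(\gamma_{k+1}D_k^2)\to2\alpha>1$. For large $k$ we may therefore set
\[
 \delta_k=\Big(\frac{2P_k}{\gamma_{k+1}}-D_k^2\Big)^{1/2}\asymp k^{-\omega},\qquad
 y_k=\sum_{l>k}\delta_l\asymp k^{-(1-\theta)\rho},\qquad
 \sigma_k=\alpha\gamma_k\delta_k .
\]
Both $k^{-\omega(1-\nu)}\gamma_k$ and $k^{\theta\rho}\sigma_k$ are functions of $1/k$ that are analytic and positive at $0$.
Hence, from some index $k_0$ on, $\gamma_k$ is increasing, $\sigma_k\asymp k^{-\theta\rho}$, and $\sigma_k-\sigma_{k+1}\asymp k^{-\theta\rho-1}$.

Let $\psi$ be even with $\psi(0)=\psi'(0)=0$.
Let $\psi'$ interpolate the values $\psi'(y_k)=\sigma_k$, $k\ge k_0$, linearly, and let it have slope one beyond $y_{k_0}$.
Then $\psi$ is convex and coercive, and $\psi(y)\asymp|y|^{1/(1-\theta)}$ near $0$.
Since $1+\nu<1/(1-\theta)$, Assumption \ref{as:KL}(a) holds.
The slope of $\psi'$ on $[y_{k+1},y_k]$ is of order $k^{(1-2\theta)\rho}$, which gives the strong convexity for $\theta=\frac12$.

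For $k>k_0$, the definitions give
\[
 u_k=u_{k-1}-\frac{\partial_uf(u_{k-1},y_{k-1})}{\alpha\gamma_k},\qquad
 y_k+\frac{\psi'(y_k)}{\alpha\gamma_k}=y_{k-1},\qquad
 \frac{2P_k}{D_k^2+\delta_k^2}=\gamma_{k+1}.
\]
The first two identities describe the proximal gradient step, and the third says that its curvature estimate is $\gamma_{k+1}$.
So the method started at $(u_{k_0},y_{k_0})$ with $L_0=\gamma_{k_0+1}$ generates $x^k=(u_{k_0+k},y_{k_0+k})$.
Finally, $F(x^k)-F^*\ge\psi(y_{k_0+k})\ge ck^{-\rho}$.
\end{proof}

By Theorems \ref{thm:p} and \ref{thm:rho}, each bound of Theorem \ref{thm:last} becomes false if it is multiplied by any fixed sequence tending to zero.
This remains so even if $C$ may depend arbitrarily on the problem and on $x^0$.
Theorem \ref{thm:rho} also shows that Theorem \ref{thm:count} is tight for $\theta<1$.
Letting $\theta\uparrow1$ shows that its exponent is optimal for $\theta=1$.
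For instance, with $\alpha=1$ and $\nu=1/3$, the rates on convex problems are $k^{-1/3}$ for the best iterate and $(\log k)^{-2}$ for the last one.

\begin{corollary}\label{cor:threshold}
Consider problems that satisfy Assumption \ref{as:weak}, with $f$ convex and $F$ strongly convex and attaining its minimum.
The exact worst-case rate of the best iterate is $k^{-2\nu/(1-\nu)}$.
The last iterate attains this rate on all such problems if and only if
\[
 2\alpha\ge\Big(\frac{1+\nu}{2\nu}\Big)^{\frac{2\nu}{1+\nu}}.
\]
It does so for every $\nu\in(0,1)$ if and only if $\alpha\ge e^{1/e}/2$.
\end{corollary}

\begin{proof}
The upper bounds are Theorems \ref{thm:count} and \ref{thm:last}(ii).
For the lower bounds, take $\theta=\frac12$ in Theorems \ref{thm:p} and \ref{thm:rho}, and add to $g$ the indicator function of $[-1,1]$ or of a large ball, respectively.
This makes $F$ strongly convex and does not change the iterates.
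For $\theta=\frac12$ we have $\rho=a\mu$, so $p\ge\rho$ is equivalent to $2\alpha\ge a^{-a}$.
The maximum of $a^{-a}$ over $a\in(0,1)$ is $e^{1/e}$, attained at $a=1/e$.
\end{proof}

Thus the choice $\alpha=1$ of \cite{LLX} loses nothing on strongly convex problems.
In contrast, for $\alpha=0.6$ and $\nu=1/3$, the best iterate has the rate $k^{-1}$ and the last iterate only about $k^{-0.526}$.

\subsection{Nonconvex nonsmooth term}
The analysis in \cite{YI} allows $g$ to be nonconvex.
In that setting Lemma \ref{lem:basic}(iv) fails, and one step can undo an arbitrary amount of progress.

We use the following consequence of \cite[Theorem 2.1(ii)]{YI}.
Suppose that $\alpha>1$, $\nabla f$ is Lipschitz continuous, the proximal mappings of $g$ are nonempty-valued, and $x^k\ne x^{k-1}$ for all $k$.
Then $F(x^k)$ converges and every accumulation point is stationary.

\begin{theorem}\label{thm:nonconvex}
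Let $\alpha>1$ and $L_0>0$, and let $\eta_k\to0$ be positive.
There is a bounded function $f:\RR\to\RR$, whose derivative is $\nu$-H\"older continuous for every $\nu\in(0,1)$, with the following property.
For $g(x)=x^2/2-f(x)$, so that $F(x)=x^2/2$, some run of Algorithm \ref{alg} from $x^0=1$ satisfies $F(x^k)\ge\eta_k$ for infinitely many $k$.
\end{theorem}

\begin{proof}
Fix a smooth function $\phi:\RR\to[0,1]$ with compact support in $(0,1)$ such that $\max\phi=1$ and $\phi(u)+u\phi'(u)/2\le\sqrt\alpha$.
A sufficiently slowly varying function of $\log u$ has these properties.

We construct smooth functions $f_j$ with compact support in $\RR\setminus\{0\}$, indices $K_j$, and the first $K_j$ steps of a run for $f_j$, such that
\begin{enumerate}[(P1)]
\item the point $0$ is not a minimizer of any of the first $K_j$ subproblems;
\item $f_j'(y)/y<\alpha\gamma_{K_j+1}$ for all $y\ne0$.
\end{enumerate}
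We start with $f_0=0$ and $K_0=0$.

Given $f_j$, continue its run with any choice of minimizers. The $k$th subproblem minimizes
\[
 Q_k(y)=f_j'(x^{k-1})y+\frac{\alpha\gamma_k}2(y-x^{k-1})^2+\frac{y^2}2-f_j(y).
\]
We have $Q_k'(0)=f_j'(x^{k-1})-\alpha\gamma_kx^{k-1}$ and $Q_k'(x^{k-1})=x^{k-1}$.
By (P1), (P2), and induction on $k$, the point $0$ never minimizes $Q_k$, and $x^k\ne x^{k-1}$.
The result quoted above gives $x^k\to0$.

Let $I\ni0$ be an open interval on which $f_j=0$, and choose $k_0>K_j$ such that $x^k\in I$ for $k\ge k_0$.
For $k>k_0$, the estimate $\gamma_k$ has a constant value $\Gamma$. With $M_*=1+\alpha\Gamma$,
\begin{equation}\label{eq:tail}
 x^k=\frac{\alpha\Gamma}{M_*}x^{k-1},\qquad Q_k(y)-Q_k(x^k)=\frac{M_*}2(y-x^k)^2\quad(y\in I).
\end{equation}
By symmetry, we may assume that these iterates are positive.
We add a bump on the other side of $0$:
\[
 f_{j+1}=f_j+b,\qquad b(y)=\frac M2y^2\phi(-y/t),\qquad M\in[M_*,2M_*].
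\]
First choose $t\in(0,1)$ so small that
\begin{itemize}
\item the interval $[-t,0]$ lies in $I$ and contains no iterate;
\item $Q_k(y)-M_*t^2>Q_k(x^k)$ for $y\in[-t,0]$ and $k\le k_0$;
\item $M_*t^{1/(j+1)}\le2^{-j}$.
\end{itemize}
The second condition can be met because $0$ minimizes none of the $Q_k$. Next, the numbers
\[
 M_k=\min\Big\{\frac{M_*(y-x^k)^2}{y^2\phi(-y/t)}\ \Big|\ \phi(-y/t)>0\Big\}\qquad(k>k_0)
\]
decrease strictly to $M_*$. Take a large index $K$ and any $M\in(M_K,M_{K-1})$.

Since $b$ and $b'$ vanish at all the iterates, the first $K$ subproblems for $f_{j+1}$ minimize $Q_k-b$.
By \eqref{eq:tail} and the choices of $t$ and $M$, the points $x^1,\ldots,x^{K-1}$ remain minimizers, with unchanged curvature estimates.
In contrast, every minimizer $z$ of $Q_K-b$ lies in the support of $b$ and satisfies $b(z)>\frac12M_*(z-x^K)^2\ge\frac12M_*z^2$.
Take such a point $z$ as the new $K$th iterate, and put $K_{j+1}=K$.
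Then (P1) holds, and
\[
 \gamma_{K+1}\ge\frac{2b(z)}{(z-x^{K-1})^2}\ge\frac{M_*z^2}{(z-x^{K-1})^2},\qquad \frac{b'(y)}y\le M\sqrt\alpha\quad(y\ne0).
\]
As $K\to\infty$, we have $M\to M_*$ and $x^{K-1}\to0$, while $z$ stays away from $0$.
Hence, for large $K$, (P2) holds for $f_{j+1}$ and $F(z)\ge\eta_K$. This completes the induction.

For each $\nu<1$, the $C^{1,\nu}$ norm of $b$ is at most $CM_*t^{1-\nu}$, where $C$ depends only on $\phi$.
This is at most $C2^{-j}$ for large $j$, so $f_j$ converges to a function $f$ in each of these norms.
The first $K_j$ steps are valid for every $f_i$ with $i\ge j$, and therefore for $f$.
They form a run with $F(x^{K_j})\ge\eta_{K_j}$ for all $j\ge1$.
\end{proof}

For the same objective $F$, any splitting with Lipschitz continuous $f'$ gives linear convergence \cite[Theorem 2.2(ii)]{YI}.

\section{Concluding Remarks}\label{sec:conclusion}
We have determined the worst-case rates of the AC-PGM under weak smoothness, for both the best and the last iterate.
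On a convex problem, only $\OO(\varepsilon^{-1/\nu})$ iterates have a gap larger than $\varepsilon$, but the last of them can occur exponentially late.
In practice, one should therefore return the best iterate, which only requires the values of $g$ in addition to what the method already computes.
On strongly convex problems, taking $\alpha\ge e^{1/e}/2$ is enough.

The functions in Theorem \ref{thm:p} have infinitely many pieces and are tailored to $x^0$, $L_0$, and $\alpha$.
We do not know whether the logarithmic rate can occur for a semialgebraic function, or with positive probability when the initial point is random.

\end{document}
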